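\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,bm,enumerate,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ppn}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{dfn}[lem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\hbT}{\widehat{\bm{T}}}
\newcommand{\sT}{{\mathsf{t}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lmstar}{\lambda_\star}
\newcommand{\mse}{\mathsf{MSE}}
\DeclareMathOperator{\rank}{\mathsf{rank}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\str}{\mathsf{star}}
\DeclareMathOperator{\dil}{\mathsf{dil}}
\DeclareMathOperator{\diag}{\mathsf{diag}}
\def\<{\langle}
\def\>{\rangle}

\title[Sharp thresholds for spectral tensor completion]{Sharp thresholds for spectral completion\\ of random tensors of odd order}
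\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Montanari and Sun gave a spectral algorithm which completes a random three-tensor of dimension $d$ and rank $d\le r\ll d^{3/2}$ from $rd^{3/2}$ entries, up to logarithmic factors. Their simulations suggested that the error approaches a limiting curve in the rescaled sample size, with a threshold at a constant. We study the regime of $n\sim\kappa rd^{k/2}$ independently revealed entries. The tensor is symmetric of odd order $k$, its components have i.i.d.\ symmetric subgaussian coordinates, and $d^\epsilon\le r\le d^{k/2-\epsilon}$.

We obtain two results in this model. First, for $k=3$ we find the limiting curve: when tuned correctly, the algorithm of Montanari and Sun has normalized mean squared error $\min\{1,9/\kappa^2\}$. Second, we show that neither this curve nor its threshold is a barrier for spectral methods. For each odd $k$ and each $p\ge2$ we give a spectral algorithm whose error tends to zero if $\kappa>2/\sqrt p$, and which fails below this value. Hence every fixed $\kappa>0$ suffices for vanishing error in polynomial time. The proofs rest on an operator-norm isotropic law for random block matrices.
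\end{abstract}

\maketitle

\section{Introduction}

Data with three or more indices are often modelled by a tensor of low rank, of which only a few entries are seen. Tensor completion asks for an estimate of the others. A basic test case is the symmetric tensor
\begin{equation}\label{e:T}
\bT=\sum_{s\le r}(a_s)^{\otimes k},
\end{equation}
where $a_1,\ldots,a_r$ are random vectors in $\R^d$. It has only $rd$ parameters, but for large $r$ the known efficient methods need a sample size $n$ of order at least $rd^{k/2}$. Odd orders are the most delicate. There the tensor has no square unfolding, and once $r\ge d^{(k-1)/2}$ (the \emph{overcomplete} regime) no unfolding reveals its rank. This paper asks what happens at the critical scale
\begin{equation}\label{e:kappa}
\frac{n}{rd^{k/2}}\to\kappa\in(0,\infty).
\end{equation}

\subsection{Related work}

\subsubsection*{Semidefinite programming}
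Barak and Moitra \cite{BM} showed that a sum-of-squares relaxation approximately completes random three-tensors from $rd^{3/2}\operatorname{polylog}(d)$ entries. Kivva and Potechin \cite{KP} obtained exact completion of random asymmetric overcomplete tensors at the same sample size. The analysis of \cite{BM} passes through refutation of random \textsc{xor} formulas, for which bounds without logarithms are now known \cite{dT}. An error bound obtained in that way is a fixed positive number when $\kappa$ is fixed.

\subsubsection*{Spectral methods}
Montanari and Sun \cite{MS} reached $rd^{k/2}\operatorname{polylog}(d)$ entries by unfolding. For odd orders they require $r\le d^{3/4}$ if $k=3$, and $r\le d^{k/2-1}$ if $k\ge5$. Building on \cite{HSSS}, they also treated random three-tensors up to rank $r\ll d^{3/2}$ by contracting the tensor with itself. Their bound for this second method contains logarithmic factors and is vacuous under \eqref{e:kappa}. Their simulations \cite[\S5.2]{MS} nevertheless pointed to a limiting error curve in $\kappa$, and to a threshold near $n=rd^{3/2}$. Later work gave exact recovery for small rank \cite{XY,CLPC,LM}. For bounded rank, Stephan and Zhu \cite{SZ} obtained weak recovery above an explicit threshold of order $d^{k/2}$, using a nonbacktracking operator.

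\subsubsection*{Hierarchies}
In random constraint satisfaction and tensor \textsc{pca}, larger matrices can compensate for a weaker signal \cite{RRS,WEM,Has}. For tensor \textsc{pca} with a single spike, any constant factor can be gained in polynomial time \cite{KX,Li}, and sharp transitions are known for the lowest levels of the Kikuchi hierarchy at even order \cite{BCSvH}. Jha, Mazzali and Xu \cite{JMX} proved a trade-off between time and rank, up to logarithms, for decomposing fully observed random tensors of orders three and four. Their paper also surveys recent sharp bounds on Kikuchi matrices.

\subsection{Main contributions}
Our results hold for odd $k$, for components with i.i.d.\ symmetric subgaussian coordinates, and for $d^\epsilon\le r\le d^{k/2-\epsilon}$. Entries are revealed independently.

\subsubsection*{The limiting curve}
For $k=3$ we compute the limiting error of the contraction algorithm of \cite{MS}. With a suitable singular value cutoff it is
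\[\min\{1,9/\kappa^2\}.\]
Thus the algorithm has a sharp threshold at $\kappa=3$, and its error is positive for every finite $\kappa$.

\subsubsection*{Vanishing error at every constant}
We introduce \emph{star matrices}, indexed by an integer $p\ge2$. They have outlying singular values precisely when
\[\kappa>2/\sqrt p.\]
Just above this threshold the outlying singular vectors are mostly noise. We show that a partial trace recovers the signal from them all the same, so that the completion error jumps from one to zero at the threshold. As a consequence, $\kappa rd^{k/2}$ entries give vanishing error in polynomial time for every fixed $\kappa>0$. We know of no earlier guarantee of vanishing error from $O(rd^{k/2})$ entries in the overcomplete regime, for any polynomial-time method. For odd $k\ge5$ and random tensors, the result also extends the rank range of \cite{MS} from $d^{k/2-1}$ to $d^{k/2-\epsilon}$.

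These statements concern mean squared error and not exact recovery. The failure statements apply only to the algorithms that we analyze. Since the exponent of the running time grows as $\kappa\to0$, our results are consistent with the suspicion in \cite{MS} that $rd^{k/2}$ is optimal up to logarithms.

\subsection{Organization of the paper}
Section~\ref{s:prelim} fixes the notation and the model. Section~\ref{s:contract} treats the contraction algorithm, and Section~\ref{s:star} the star algorithm. Section~\ref{s:matrix} states the random matrix theorem behind both. All proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}
We write $\|\cdot\|$ for the euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Matrix units are denoted $E_{ij}$. The symmetric dilation of $A$ is $\dil A=\left(\begin{smallmatrix}0&A\\A^\sT&0\end{smallmatrix}\right)$. If $A=\sum_{i,j}E_{ij}\otimes A_{ij}$, its partial trace over the first factor is $\tr_0A=\sum_iA_{ii}$.

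Limits are taken as $d\to\infty$. An event has \emph{very high probability} if its complement has probability $d^{-\omega(1)}$. We write $f\lesssim g$ if $f\le(\log d)^{O(1)}g$, and $f\sim g$ if $f/g=1+o(1)$. A number, vector or matrix is \emph{small} if its norm is at most $d^{-c}$ for some constant $c>0$.

Unless stated otherwise, estimates on random quantities hold with very high probability, uniformly in all indices. In particular, $A=o(1)$ means that for each fixed $\eta>0$ we have $\|A\|\le\eta$ with very high probability. We take polynomial union bounds without comment.

For $\sigma>0$ let $\mu_\sigma$ be the semicircle law on $[-2\sigma,2\sigma]$. Put
\[
g_\sigma(z)=\int\frac{\mu_\sigma(dx)}{z-x},\qquad
\beta_\sigma(\theta)=\begin{cases}2\sigma&0\le\theta\le\sigma,\\ \theta+\sigma^2/\theta&\theta\ge\sigma.\end{cases}
\]
Then $z=1/g_\sigma(z)+\sigma^2g_\sigma(z)$. On $[2\sigma,\infty)$ the function $g_\sigma$ decreases from $1/\sigma$ to zero, and $g_\sigma(\beta_\sigma(\theta))=1/\theta$ for $\theta\ge\sigma$.

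\subsection{Random tensor model}

\begin{ass}\label{a:model}
The order $k=2m+1\ge3$ and the number $\epsilon\in(0,1/2]$ are fixed.
\begin{enumerate}[(\bf {A}1)]
\item $\bT$ is given by \eqref{e:T}, with $d^\epsilon\le r\le d^{k/2-\epsilon}$.
\item The variables $d^{1/2}a_{s\ell}$ ($s\le r$, $\ell\le d$) are i.i.d., with a fixed symmetric subgaussian law of variance one.
\item Each position in $[d]^k$ is revealed independently with probability $n/d^k$, and \eqref{e:kappa} holds.
\end{enumerate}
\end{ass}

Condition (A2) covers the gaussian model simulated in \cite{MS}. It is narrower than the assumption of their theorem, which allows dependent coordinates. As in \cite{MS}, an estimator $\hbT$ is judged by
\[\mse=\E\|\hbT-\bT\|_{\rm F}^2\big/\E\|\bT\|_{\rm F}^2 .\]
Here $\E\|\bT\|_{\rm F}^2=r\,\E\|a_1\|^{2k}\sim r$.

To \emph{split the sample into $b$ batches}, define $\delta$ by $1-(1-\delta)^b=n/d^k$. The revealed set has the law of the union of $b$ independent sets, each containing every position independently with probability $\delta$. We draw these sets from their conditional law given their union. Since $n/d^k\to0$,
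\begin{equation}\label{e:zeta}
\frac{r}{\delta d^{k/2}}\to\zeta\equiv\frac b\kappa .
\end{equation}

Let $\cI$ be the set of $m$-tuples of distinct elements of $[d]$, and $D=|\cI|\sim d^m$. Two tuples are \emph{disjoint} if they share no element. Let $x_s\in\R^D$ be the restriction of $(a_s)^{\otimes m}$ to $\cI$. For $k=3$ we simply have $D=d$ and $x_s=a_s$. The \emph{slices} of $\bT$ are the $D\times D$ matrices
\[T_\ell=(\bT_{\ell ij})_{i,j\in\cI}=\sum_{s\le r}a_{s\ell}\,x_sx_s^\sT,\qquad\ell\le d.\]
Let $\dot Y_\ell$ be $\delta^{-1}T_\ell$ with all positions outside the first batch set to zero. Define $\ddot Y_\ell$ and $\dddot Y_\ell$ in the same way from the second and third batches. The \emph{contraction matrix} is
\begin{equation}\label{e:W}
W=\sum_{\ell\le d}\dot Y_\ell\otimes\ddot Y_\ell\in\R^{D^2\times D^2}.
\end{equation}
When a $D^2\times D^2$ matrix is applied to a slice, the slice is read as a vector.

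\section{Tensor completion via contraction}\label{s:contract}

In this section $k=3$. The following is Algorithm~2 of \cite{MS}, in the sampling model of their Appendix~D.

\begin{framed}
\begin{alg}\label{alg:ms}
\textbf{Completion via contraction.} Input: the revealed entries and a cutoff $\lmstar$.
\begin{enumerate}[1.]
\item \emph{Sample splitting.} Form three batches.
\item \emph{Spectral analysis.} Let $Q$ project onto the left singular vectors of $W$ whose singular values are at least $\lmstar$.
\item \emph{Denoising.} Return the tensor with slices $Q\dddot Y_\ell$.
\end{enumerate}
\end{alg}
\end{framed}

\begin{thm}\label{t:ms}
Suppose that Assumption~\ref{a:model} holds with $k=3$, and that $\lmstar\to\lambda>0$. Put $\zeta=3/\kappa$. Then Algorithm~\ref{alg:ms} satisfies
\[
\lim_{d\to\infty}\mse=\begin{cases}
\infty&\text{if }\lambda<2\zeta,\\
9/\kappa^2&\text{if }2\zeta<\lambda<\beta_\zeta(1),\\
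1&\text{if }\lambda>\beta_\zeta(1).
\end{cases}
\]
The middle interval is nonempty if and only if $\kappa>3$.
\end{thm}

For $r\ge d$, the cutoff prescribed in \cite{MS} tends to $\kappa^{-4/5}$. It lies in the middle interval if $\kappa>6^5$, and below it if $\kappa<6^5$. For moderate $\kappa$ the cutoff must therefore be changed to obtain a finite limit. The choice $\lambda=(1+\zeta)^2/2$ gives $\min\{1,9/\kappa^2\}$ for every $\kappa\ne3$.

\section{Tensor completion via star matrices}\label{s:star}

\subsection{Completion algorithm}
Now let $k$ be any odd order. Label the factors of $(\R^D)^{\otimes(p+1)}$ by $0,\ldots,p$. We call factor $0$ the \emph{hub} and the others the \emph{spokes}. For a matrix $A$ on $\R^D\otimes\R^D$, let $A^{(0h)}$ act as $A$ on the hub and spoke $h$, and as the identity elsewhere. Define
\[\str(A)=\sum_{h=1}^pA^{(0h)}.\]
Let $\Pi$ be the coordinate projection onto those $(i_0,\ldots,i_p)\in\cI^{p+1}$ for which $i_0$ is disjoint from each of $i_1,\ldots,i_p$. It removes large singular values caused by repeated indices.

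\begin{framed}
\begin{alg}\label{alg:star}
\textbf{Completion via star matrices.} Input: the revealed entries, an integer $p\ge2$, and a cutoff $\lmstar$.
\begin{enumerate}[1.]
\item \emph{Sample splitting.} Form two batches. Partition $[d]$ into $\lceil\log d\rceil$ blocks of nearly equal size. For each block $L$ carry out steps 2--4, with $\cI$ and $W$ built from the subtensor on $([d]\setminus L)^k$.
\item \emph{Spectral analysis.} Let $M=\Pi\str(W)\Pi$. Let $Q$ project onto the left singular vectors of $M$ whose singular values are at least $\lmstar$.
\item \emph{Partial trace.} Let $\rho$ be the partial trace of $Q$ over all factors except spokes $1$ and $2$. Let $Q'$ project onto the eigenvectors of $\rho$ whose eigenvalues are at least $1/\log d$.
\item \emph{Denoising.} For $\ell\in L$, estimate $(\bT_{\ell ij})_{i,j\in\cI}$ by $Q'\dot Y_\ell$.
\end{enumerate}
Entries that are not estimated for any block are set to zero.
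\end{alg}
\end{framed}

\subsection{Performance guarantee}

\begin{thm}\label{t:star}
Suppose that Assumption~\ref{a:model} holds, that $p\ge2$ is fixed, and that $\lmstar\to\lambda>0$. Put $\sigma=2\sqrt p/\kappa$. Then Algorithm~\ref{alg:star} satisfies
\[
\lim_{d\to\infty}\mse=\begin{cases}
\infty&\text{if }\lambda<2\sigma,\\
0&\text{if }\beta_\sigma(p-1)<\lambda<\beta_\sigma(p),\\
1&\text{if }\lambda>\beta_\sigma(p).
\end{cases}
\]
The middle interval is nonempty if and only if $\kappa>2/\sqrt p$. If $\kappa\le2/\sqrt p$, the other two cases cover every $\lambda\ne2\sigma$.
\end{thm}

Dense linear algebra implements the algorithm in time $d^{3m(p+1)+o(1)}$. Choosing the least $p\ge2$ with $p>4/\kappa^2$ gives the following.

\begin{cor}
Under Assumption~\ref{a:model}, for every fixed $\kappa>0$, a spectral algorithm achieves $\mse\to0$ in time $d^{O(k(1+\kappa^{-2}))}$.
\end{cor}

The theorem has a short explanation. Each of the $p$ terms of $\str(W)$ contributes a unit signal in the direction $(x_s)^{\otimes(p+1)}$, so the signal is $p$. All the terms contain the same noise matrix. Because they share the hub and act on different spokes, their contributions still add in quadrature, so the noise level is $\zeta\sqrt p$ with $\zeta=2/\kappa$. Comparing the two gives the threshold. Adding spokes follows the idea of \cite{WEM,Has}. Restricting the interactions to a star keeps the noise semicircular at every level.

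Above the threshold, the range of $Q$ nearly contains a vector $(x_s)^{\otimes(p+1)}+\xi_s$ for each $s$. The error $\xi_s$ may be much longer than the signal, but in the hub it is nearly orthogonal to $x_s$. Tracing out the hub therefore removes the cross terms between signal and error. This forces $x_s\otimes x_s$ to lie almost entirely in the range of $Q'$.

\section{Thin subspaces of random block matrices}\label{s:matrix}

The signal part of a star matrix has rank of order $rD^{p-1}$, and only its top $r$ eigenvalues are wanted. To separate them from the rest, we must control the noise uniformly on a very large subspace. What we use about this subspace is its partial trace.

Let $\cX=\sum_{i,j\le N}E_{ij}\otimes\cX_{ij}$ be a random symmetric block matrix. We assume $N\ge d$, and that all dimensions are at most $d^{O(1)}$.

\begin{ass}\label{a:block}
We have $\cX_{ii}=0$. The blocks $(\cX_{ij})_{i<j}$ are independent, centered, and almost surely bounded by $d^{O(1)}$. For a constant $\sigma>0$:
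\begin{enumerate}[(\bf {B}1)]
\item every block $\cX_{ij}$ is small;
\item $\|\sum_j\E[\cX_{ij}A_j\cX_{ji}]\|\lesssim N^{-1}\|\sum_jA_j\|$ for all $i$ and all deterministic $A_j\succeq0$;
\item $\sum_j\cX_{ij}\cX_{ji}=\sigma^2I+o(1)$ for all $i$;
\item $\|\cX\|\le2\sigma+o(1)$.
\end{enumerate}
\end{ass}

\begin{dfn}
A matrix $K$ with the same row index set as $\cX$ is \emph{thin} if $\|K\|=O(1)$ and $N^{-1}\tr_0(KK^\sT)$ is small.
\end{dfn}

For example, every bounded vector is thin. So is $v\otimes I$ for any unit vector $v\in\R^N$.

\begin{thm}\label{t:iso}
Suppose that Assumption~\ref{a:block} holds. Let $K,K'$ be deterministic thin matrices, and let $f$ be a fixed complex-valued function, continuous on a neighbourhood of $[-2\sigma,2\sigma]$. Then
\[\Big\|(K')^\sT f(\cX)K-\Big(\int f\,d\mu_\sigma\Big)(K')^\sT K\Big\|=o(1).\]
\end{thm}

For scalar entries and single vectors $K,K'$, this is the global form of the isotropic semicircle law \cite{KY}. Such laws are the usual route to the outlier transition of \cite{BBP}; see also \cite{BN}. Our proof uses the classical relation between walks and Chebyshev polynomials \cite{Sod}.

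\begin{thebibliography}{BCSvH24}
\bibitem[BBP05]{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[BCSvH24]{BCSvH} A.~Bandeira, G.~Cipolloni, D.~Schr\"oder, and R.~van Handel. Matrix concentration inequalities and free probability II. arXiv:2406.11453.
\bibitem[BM16]{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521.
\bibitem[BN12]{BN} F.~Benaych-Georges and R.~N. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem[Buc01]{Buc} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.} 319, 2001.
\bibitem[BvH24]{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
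\bibitem[CLPC19]{CLPC} C.~Cai, G.~Li, H.~V. Poor, and Y.~Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.
\bibitem[dT23]{dT} T.~d'Orsi and L.~Trevisan. A Ihara--Bass formula for non-Boolean matrices and strong refutations of random CSPs. \emph{CCC}, 2023.
\bibitem[Has20]{Has} M.~Hastings. Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum} 4, 2020.
\bibitem[HSSS16]{HSSS} S.~Hopkins, T.~Schramm, J.~Shi, and D.~Steurer. Fast spectral algorithms from sum-of-squares proofs. \emph{STOC}, 2016.
\bibitem[HT99]{HT} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 1999.
\bibitem[JMX26]{JMX} A.~V. Jha, D.~Mazzali, and J.~Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.
\bibitem[KP20]{KP} B.~Kivva and A.~Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416.
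\bibitem[KX26]{KX} P.~Kothari and J.~Xu. Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. \emph{SODA}, 2026.
\bibitem[KY13]{KY} A.~Knowles and J.~Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.} 66, 2013.
\bibitem[Li25]{Li} Z.~Li. A smooth computational transition in tensor PCA. Preprint, 2025.
\bibitem[LM20]{LM} A.~Liu and A.~Moitra. Tensor completion made practical. arXiv:2006.03134.
\bibitem[MS18]{MS} A.~Montanari and N.~Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71, 2018. arXiv:1612.07866.
\bibitem[RRS17]{RRS} P.~Raghavendra, S.~Rao, and T.~Schramm. Strongly refuting random CSPs below the spectral threshold. \emph{STOC}, 2017.
\bibitem[Sod07]{Sod} S.~Sodin. Random matrices, nonbacktracking walks, and orthogonal polynomials. \emph{J. Math. Phys.} 48, 2007.
\bibitem[SZ24]{SZ} L.~Stephan and Y.~Zhu. A non-backtracking method for long matrix and tensor completion. \emph{COLT}, 2024.
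\bibitem[Tro12]{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[WEM19]{WEM} A.~Wein, A.~El Alaoui, and C.~Moore. The Kikuchi hierarchy and tensor PCA. \emph{FOCS}, 2019.
\bibitem[XY19]{XY} D.~Xia and M.~Yuan. On polynomial time methods for exact low rank tensor completion. arXiv:1702.06980.
\end{thebibliography}

\appendix

\section{Standard matrix inequalities}\label{x:std}

All matrices below have polynomial dimensions, and each fixed moment of their norms is polynomially bounded. Events of probability $d^{-\omega(1)}$ therefore contribute $d^{-\omega(1)}$ to expectations, and we omit such terms. This has two consequences. A bound that holds with very high probability can be enforced by truncating and recentering, with a negligible change of covariance. Also, a bound $\|A_\pi\|\le t$ that holds with very high probability for each $\pi$, uniformly, passes to any fixed average over $\pi$. To see this, apply Markov's inequality to the average of $(\|A_\pi\|-t)_+$.

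\begin{ppn}[matrix Bernstein \cite{Tro}]\label{p:bern}
Let $Z_\alpha$ be polynomially many independent matrices with $\|Z_\alpha\|\le R$. Then
\[\Big\|\sum_\alpha(Z_\alpha-\E Z_\alpha)\Big\|\lesssim R+\Big\|\sum_\alpha\E Z_\alpha Z_\alpha^\sT\Big\|^{1/2}+\Big\|\sum_\alpha\E Z_\alpha^\sT Z_\alpha\Big\|^{1/2}.\]
If all $Z_\alpha\succeq0$, the right side is $\lesssim R+(R\|\sum_\alpha\E Z_\alpha\|)^{1/2}$.
\end{ppn}

\begin{ppn}[spectrum universality {\cite[\S2]{BvH}}]\label{p:univ}
Let $S$ be a sum of independent, centered, symmetric $N_0\times N_0$ matrices, each of norm at most $R$ almost surely. Let $S'$ be a centered gaussian matrix whose entries have the same covariances as those of $S$. Put $\tau^2=\|\E S^2\|$ and $\tau_*^2=\sup_{\|v\|=\|w\|=1}\E|\<v,Sw\>|^2$. For all $t\ge0$, with probability at least $1-N_0e^{-t}$, the spectra of $S$ and $S'$ are within Hausdorff distance
\[C\big(\tau_*t^{1/2}+R^{1/3}\tau^{2/3}t^{2/3}+Rt\big),\]
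where $C$ is an absolute constant.
\end{ppn}

\begin{ppn}[\cite{Buc}]\label{p:buch}
Let $(A_\alpha)$ be deterministic symmetric matrices, and let $\pi$ be a pairing of $[2q]$. Then
\[\Big|\sum\tr(A_{\alpha_1}\cdots A_{\alpha_{2q}})\Big|\le\tr\Big[\Big(\sum_\alpha A_\alpha^2\Big)^q\Big],\]
where the sum on the left runs over all index sequences that are constant on each pair of $\pi$.
\end{ppn}

\section{Isotropic law on thin subspaces}

We work under Assumption~\ref{a:block}. For disjoint $J,J'\subseteq[N]$, let $\cX[J,J']$ be $\cX$ with all blocks outside $J\times J'$ set to zero. We call it a \emph{piece}. A piece has independent blocks, and its norm is $O(1)$ by (B4).

\begin{lem}\label{l:piece}
Let $A_1,\ldots,A_q$ be independent pieces, with $q\ge1$ fixed. If $K,K'$ are deterministic and thin, then $(K')^\sT A_1\cdots A_qK$ is small.
\end{lem}

\begin{proof}
Let $A=\cX[J,J']$, and let $K_j$ be the $j$-th block row of $K$, so that $\tr_0(KK^\sT)=\sum_jK_jK_j^\sT$. The block rows $(AK)_i=\sum_{j\in J'}\cX_{ij}K_j$ are independent over $i\in J$ and have norm $O(1)$. By (B2),
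\begin{equation}\label{e:row}
\big\|\E[(AK)_i(AK)_i^\sT]\big\|=\Big\|\sum_{j\in J'}\E[\cX_{ij}K_jK_j^\sT\cX_{ji}]\Big\|\lesssim N^{-1}\|\tr_0(KK^\sT)\|.
\end{equation}
Summing over $i$ and using Proposition~\ref{p:bern} gives $\|\tr_0(AKK^\sT A^\sT)\|\lesssim1+\|\tr_0(KK^\sT)\|$. Thus $AK$ is thin.

Next, $(K')^\sT AK=\sum_{i,j}(K'_i)^\sT\cX_{ij}K_j$ is a sum of independent centered matrices, each small by (B1). By \eqref{e:row}, its first variance term in Proposition~\ref{p:bern} is $\lesssim\|K'\|^2N^{-1}\|\tr_0(KK^\sT)\|$, which is small. The second is small by exchanging $K$ and $K'$. Hence $(K')^\sT AK$ is small.

Now apply the first fact to $A_q,\ldots,A_2$ in turn, and the second to $A_1$, each time conditioning on the pieces already used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iso}]
Let $V_0=I$, and for $q\ge1$ let
\[V_q=\sum_{i_0,\ldots,i_q\text{ distinct}}E_{i_0i_q}\otimes\cX_{i_0i_1}\cX_{i_1i_2}\cdots\cX_{i_{q-1}i_q}.\]
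Assign each index independently and uniformly to one of the classes $J_0,\ldots,J_q$. A sum over distinct $i_0,\ldots,i_q$ equals $(q+1)^{q+1}$ times the average, over such colourings, of the sum over $J_0\times\cdots\times J_q$. For a fixed colouring the pieces $A_e=\cX[J_e,J_{e+1}]$ are independent. Thus $V_q$ is a constant multiple of the average of $A_0\cdots A_{q-1}$, and Lemma~\ref{l:piece} shows that
\begin{equation}\label{e:Vsmall}
(K')^\sT V_qK\text{ is small for each fixed }q\ge1.
\end{equation}

Let $\Delta$ be the block diagonal matrix with blocks $\sum_j\cX_{ij}\cX_{ji}$. We claim that
\begin{equation}\label{e:rec}
\cX V_q-V_{q+1}-\Delta V_{q-1}\text{ is small for each fixed }q\ge1.
\end{equation}
The matrix $\cX V_q$ is a sum over walks $(i,i_0,\ldots,i_q)$ with $i_0,\ldots,i_q$ distinct. Walks in which $i$ is a new index give $V_{q+1}$, and walks with $i=i_0$ give zero. Two cases remain.

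\emph{Case $i=i_e$ with $e\ge2$.} For a fixed colouring, these walks contribute the block diagonal part of $\cX[J_e,J_0]A_0\cdots A_{e-1}$, multiplied on the right by $A_e\cdots A_{q-1}$. As $e\ge2$, the pieces in the first product are independent. Each of its diagonal blocks is therefore small, by Lemma~\ref{l:piece} with $K=K'=v\otimes I$ and $v$ a coordinate vector. The contribution is small.

\emph{Case $i=i_1$.} If $i_0$ were unrestricted, these walks would give $\Delta V_{q-1}$. We must subtract the terms with $i_0=i_e$ for $2\le e\le q$. After colouring $i_1,\ldots,i_q$, each such term has the form
\[\Theta(A_1\cdots A_{e-1})\,A_e\cdots A_{q-1},\qquad\text{where }\Theta(A)_{ij}=\cX_{ij}\cX_{ji}A_{ij}.\]
For unit vectors $y,z$ with blocks $y_i,z_j$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\<y,\Theta(A)z\>|&\le\max_{i,j}\|\cX_{ij}\|\Big(\sum_{i,j}\|\cX_{ji}y_i\|^2\Big)^{1/2}\Big(\sum_{i,j}\|A_{ij}z_j\|^2\Big)^{1/2}\\
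&\le\max_{i,j}\|\cX_{ij}\|\,\|\Delta\|^{1/2}\|A\|.
\end{align*}
The subtracted terms are small by (B1) and (B3). This proves \eqref{e:rec}.

The monic orthogonal polynomials of $\mu_\sigma$ satisfy $\chi_0=1$, $\chi_1=x$, and $\chi_{q+1}=x\chi_q-\sigma^2\chi_{q-1}$. By \eqref{e:rec}, (B3), (B4) and induction, $V_q=\chi_q(\cX)+o(1)$. Since $\int\chi_q\,d\mu_\sigma=0$ for $q\ge1$, \eqref{e:Vsmall} proves the theorem for polynomials. By (B4), uniform approximation extends it to $f$.
\end{proof}

\section{The contraction matrix}

From now on Assumption~\ref{a:model} is in force. Put $\Lambda=\max\{1,r/D\}$. By (A1), the numbers $\Lambda/d^{1/2}$, $r/D^2$ and $1/r$ are small.

\subsection{Preliminaries on the components}
Let $u_s$ be $x_s\otimes x_s$ with the entry $(i,j)$ set to zero whenever $i,j$ are not disjoint. Let $U$ be the matrix with columns $u_1,\ldots,u_r$, and put
\[G=\sum_{s\le r}\|a_s\|^2(x_s\otimes x_s)(x_s\otimes x_s)^\sT.\]

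\begin{lem}\label{l:comp}
The following estimates hold.
\begin{enumerate}[a.]
\item We have $\|a_s\|_\infty\lesssim d^{-1/2}$. The quantities $\|a_s\|-1$, $\|x_s\|-1$ and $u_s-x_s\otimes x_s$ are small.
\item For $s\ne t$ and each fixed diagonal sign matrix $F$,
\[|\<a_s,a_t\>|\lesssim d^{-1/2},\qquad|\<x_s,Fx_t\>|\lesssim D^{-1/2},\qquad|\<u_s,u_t\>|\lesssim D^{-1}.\]
\item We have $\|\sum_sx_sx_s^\sT\|\lesssim\Lambda$ and $\|T_\ell\|^2\lesssim\Lambda/d$.
\item The matrices $U^\sT U-I$ and $\sum_\ell T_\ell\otimes T_\ell-G$ are small.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from subgaussian concentration, since only a fraction $O(1/d)$ of tuples contain a repeated index. For (b), condition on everything except the signs of the coordinates of $a_s$. Each inner product is a polynomial of bounded degree in these signs. Its $L^2$ norm obeys the stated bound by (a), and hypercontractivity gives the claim.

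By (A2), $\E x_sx_s^\sT\preceq m!\,d^{-m}I$ and $\E u_su_s^\sT\preceq(2m)!\,d^{-2m}I$. Proposition~\ref{p:bern} gives $\|\sum_sx_sx_s^\sT\|\lesssim\Lambda$ and $\|U\|\lesssim1$. Multiplying each $a_s$ by an independent random sign $\varepsilon_s$ preserves the law of the components and leaves $x_sx_s^\sT$ unchanged. Applying Proposition~\ref{p:bern} to the sum over these signs bounds $T_\ell$, proving (c).

Split $[r]$ at random into two sets, and let $U_1,U_2$ be the corresponding submatrices of $U$. The off-diagonal part of $U^\sT U$ is four times the average of $U_1^\sT U_2$, padded with zeros. Given $U_1$, Proposition~\ref{p:bern} and (b) give
\[\|U_1^\sT U_2\|^2=\Big\|\sum_tU_1^\sT u_tu_t^\sT U_1\Big\|\lesssim\frac{r\|U_1\|^2}{D^2}+\max_t\|U_1^\sT u_t\|^2\lesssim\frac r{D^2},\]
where $t$ runs over the second set. Hence $U^\sT U-I$ is small.

For the last claim we follow \cite{HSSS,MS}. The matrix is $\sum_{s\ne t}\<a_s,a_t\>\,x_sx_s^\sT\otimes x_tx_t^\sT$. After the same splitting and the insertion of signs, it suffices to bound
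\[\sum_s\varepsilon_s\,x_sx_s^\sT\otimes G_s,\qquad G_s=\sum_t\varepsilon_t\<a_s,a_t\>x_tx_t^\sT,\]
with $s$ and $t$ in disjoint sets. By Proposition~\ref{p:bern}, (b) and (c), we have $\|G_s\|\lesssim(\Lambda/d)^{1/2}$. A second application bounds the outer sum by $\lesssim\Lambda/d^{1/2}$.
\end{proof}

\subsection{Sampling noise}
Write $\dot Z_\ell=\dot Y_\ell-T_\ell$ and $\ddot Z_\ell=\ddot Y_\ell-T_\ell$. Given the components, the entries of all these matrices are independent and centered, with variances $v_{\ell ij}=(\bT_{\ell ij})^2(1-\delta)/\delta$. Let
\[X=\sum_{\ell\le d}\dot Z_\ell\otimes\ddot Z_\ell.\]
Its entries are conditionally uncorrelated. The entry in row $(i,i')$ and column $(j,j')$ has variance $\sum_\ell v_{\ell ij}v_{\ell i'j'}$. Call this position \emph{regular} if $i,j$ are disjoint, $i',j'$ are disjoint, and $i\cup j\ne i'\cup j'$. In every row and every column, the irregular positions form a fraction $O(1/d)$.

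\begin{lem}\label{l:var}
We have $v_{\ell ij}\lesssim d^{-k/2}$, and the entries of $\dot Z_\ell$ and $\ddot Z_\ell$ are $\lesssim r^{-1/2}$. For disjoint $i,j$,
\begin{equation}\label{e:fiber}
\sum_s(x_{si}x_{sj})^2\sim rd^{-2m},\qquad\sum_\ell v_{\ell ij}\sim\zeta d^{1-k/2}.
\end{equation}
The entries of $X$ have conditional variance $\lesssim D^{-2}$ everywhere, and $\sim\zeta^2/D^2$ at regular positions.
\end{lem}

\begin{proof}
Since $k$ is odd, each entry of $\bT$ is a sum of $r$ independent symmetric terms of size $\lesssim d^{-k/2}$. Its square is therefore $\lesssim r/d^k$. With \eqref{e:zeta}, this gives all the upper bounds.

Fix a regular position, and put $y_s=x_{si}x_{sj}$ and $y'_s=x_{si'}x_{sj'}$. The product $y_sy'_s$ is symmetric in law. By scalar concentration,
\[\sum_sy_s^2\sim\sum_s(y'_s)^2\sim\frac r{d^{2m}},\qquad\Big|\sum_sy_sy'_s\Big|\lesssim\frac{r^{1/2}}{d^{2m}},\qquad\sum_s(y_sy'_s)^2\lesssim\frac r{d^{4m}}.\]
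Condition on the coordinates of the components that are indexed by $i\cup j\cup i'\cup j'$. For $\ell$ outside this set, the pairs $(\bT_{\ell ij},\bT_{\ell i'j'})=\sum_sa_{s\ell}(y_s,y'_s)$ are independent. Expanding in the $a_{s\ell}$ gives
\[\E(\bT_{\ell ij})^2\sim r/d^k,\qquad\E(\bT_{\ell ij}\bT_{\ell i'j'})^2\sim(r/d^k)^2.\]
The sums over $\ell$ concentrate by Bernstein's inequality, and the $O(1)$ excluded values of $\ell$ are negligible. Substituting \eqref{e:zeta} finishes the proof.
\end{proof}

\begin{lem}\label{l:W}
The matrices $\dot Z_\ell$, $\ddot Z_\ell$ and $W-G-X$ are small.
\end{lem}

\begin{proof}
Apply Proposition~\ref{p:bern} with one summand for each sampled position. This gives $\|\dot Z_\ell\|\lesssim d^{-1/4}+r^{-1/2}$, and likewise for $\ddot Z_\ell$. For $\sum_\ell T_\ell\otimes\ddot Z_\ell$ and $\sum_\ell\dot Z_\ell\otimes T_\ell$, the summands are small and the variance terms are
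\[\lesssim Dd^{-k/2}\sum_\ell\|T_\ell\|^2\lesssim\Lambda/d^{1/2}.\]
Both sums are therefore small. Now use Lemma~\ref{l:comp}(d).
\end{proof}

\section{Noise in the star matrix}

We condition on components satisfying the estimates above. In this appendix $p\ge1$, and $\sigma=\zeta\sqrt p$.

\subsection{Gaussian stars}
The next proof separates the gaussian moments from the matrix coefficients, as in \cite{HT}.

\begin{lem}\label{l:gauss}
If $\Gamma$ is a $D^2\times D^2$ matrix of independent standard gaussians, then $\E\|\str(\Gamma)\|\le(2+o(1))D\sqrt p$.
\end{lem}

\begin{proof}
Write $\str(\Gamma)=\sum_{i,j}\Gamma_{ij}\otimes B_{ij}$. Here the $\Gamma_{ij}$ are independent copies of a standard gaussian $D\times D$ matrix $\Gamma_\circ$ acting on the hub, and $B_{ij}$ is the sum over $h$ of $E_{ij}$ acting on spoke $h$. Both $\sum B_{ij}B_{ij}^\sT$ and $\sum B_{ij}^\sT B_{ij}$ equal $pD\,I$ plus $p(p-1)$ transpositions of spokes. Their norms are at most $p(D+p)$.

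The matrix $\str(\Gamma)$ is a submatrix of $S=\sum_{i,j}\dil\Gamma_{ij}\otimes\dil B_{ij}$. Wick's formula gives $\E\tr S^{2q}=\sum_\pi w(\pi)w'(\pi)$, summed over pairings of $[2q]$. The factor $w(\pi)\ge0$ is the contribution of $\pi$ to $\E\tr(\dil\Gamma_\circ)^{2q}$. The factor $w'(\pi)$ is the sum in Proposition~\ref{p:buch} for the matrices $\dil B_{ij}$. Consequently
\[\E\|\str(\Gamma)\|^{2q}\le2D^p\,[p(D+p)]^q\cdot2D\,\E\|\Gamma_\circ\|^{2q}.\]
Take $q=\lceil(\log d)^2\rceil$, and use $(\E\|\Gamma_\circ\|^{2q})^{1/(2q)}\le2\sqrt D+O(\sqrt q)$.
\end{proof}

\subsection{Verification of the block conditions}
Let $\cX=\dil\str(X)$. We view it as a block matrix whose $N=2D$ block indices are two copies of the hub index.

\begin{ppn}\label{p:noise}
With very high probability over the second batch, the conditional law of $\cX$ satisfies Assumption~\ref{a:block} with $\sigma=\zeta\sqrt p$.
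\end{ppn}

\begin{proof}
Let $B_\ell$ be the sum over $h$ of $\ddot Z_\ell$ acting on spoke $h$. Each $B_\ell$ is small. By Proposition~\ref{p:bern} and Lemma~\ref{l:var},
\begin{equation}\label{e:BB}
\Big\|\sum_\ell B_\ell B_\ell^\sT\Big\|+\Big\|\sum_\ell B_\ell^\sT B_\ell\Big\|\lesssim dD\,d^{-k/2}\le d^{1/2}.
\end{equation}
The nonzero blocks of $\cX$ are $S_{ij}=\sum_\ell(\dot Z_\ell)_{ij}B_\ell$ and their transposes. Given the second batch, the $S_{ij}$ are independent and centered. We check (B2) and (B3) for the first copy of the hub; the other copy is symmetric.

For $A_j\succeq0$ we have
\[\sum_j\E[S_{ij}A_jS_{ij}^\sT]\preceq\Big(\max_{\ell,j}v_{\ell ij}\Big)\sum_\ell B_\ell\Big(\sum_jA_j\Big)B_\ell^\sT.\]
With \eqref{e:BB}, this gives (B2). It also shows that $S_{ij}$ has variance terms $\lesssim1/D$. Its summands are small, so (B1) follows.

For (B3), put $w_\ell=\sum_jv_{\ell ij}\lesssim d^{-1/2}$. Apply the positive semidefinite case of Proposition~\ref{p:bern}, first over the first batch and then over the second. It shows that the successive differences between
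\[\sum_jS_{ij}S_{ij}^\sT,\qquad\sum_\ell w_\ell B_\ell B_\ell^\sT,\qquad\sum_\ell w_\ell\,\E[B_\ell B_\ell^\sT]\]
are small. Expand the last matrix over pairs of spokes $h,h'$. A term with $h=h'$ is diagonal, and its entries are row sums of the variances of $X$. These are $\zeta^2+o(1)$ by Lemma~\ref{l:var}. A term with $h\ne h'$ is a transposition of spokes multiplied by a diagonal matrix, with entries $\lesssim d\cdot d^{-1/2}d^{-k/2}\le1/D$. This proves (B3).

We prove (B4) over both batches together; the conditional statement follows by Markov's inequality. The matrix $\cX$ is the sum over $\ell$ of the independent small matrices $\dil(\dot Z_\ell\otimes B_\ell)$. In Proposition~\ref{p:univ} we have $\tau=O(1)$. For unit vectors $v,w$, the form $\<v,X^{(0h)}w\>$ is the inner product of $X$ with a matrix of Frobenius norm at most one. Hence $\tau_*\lesssim1/D$. Taking $t=(\log d)^2$, we may replace $X$ by a matrix $\Gamma$ of independent gaussians with the same variances, at the cost of a small error in the norm.

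Split $\Gamma=\Gamma_1+\Gamma_2$ into its regular and irregular positions. The row and column variance sums of $\Gamma_2$ are $\lesssim1/d$, so $\Gamma_2$ is small. Add independent centered gaussians to $\Gamma_1$ until all its variances equal a common value $(1+o(1))\zeta^2/D^2$. By Jensen's inequality this can only increase $\E\|\str(\Gamma_1)\|$. Lemma~\ref{l:gauss} then gives $\E\|\str(\Gamma_1)\|\le2\sigma+o(1)$. Gaussian concentration, with Lipschitz constant $\lesssim1/D$, proves (B4).
\end{proof}

We may now apply Theorem~\ref{t:iso} to any thin matrices that depend only on the components. A matrix with rows indexed by $\cI^{p+1}$ is called thin if it is thin when placed in either copy of the hub.

\begin{cor}\label{c:edge}
Let $p\ge1$ be fixed.
\begin{enumerate}[a.]
\item For each fixed $\lambda<2\sigma$ there is $c>0$ such that $\str(X)$ has at least $cD^{p+1}$ singular values above $\lambda$.
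\item Suppose that $H\succeq0$ depends only on the components, that $H^{1/2}$ is thin, and that $\|H\|\le\theta+o(1)$. Then $\|H+\str(X)\|\le\beta_\sigma(\theta)+o(1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Applying Theorem~\ref{t:iso} to each diagonal block shows that the empirical spectral measure of $\cX$ tends to $\mu_\sigma$. This gives (a).

For (b), let $K=\diag(H^{1/2},H^{1/2})$, so that $\dil H\preceq KK^\sT$. Fix $z>\beta_\sigma(\theta)$. Then $z-\cX\succ0$ by (B4), and Theorem~\ref{t:iso} gives
\[\|K^\sT(z-\cX)^{-1}K\|\le\theta g_\sigma(z)+o(1)<1.\]
Therefore $\cX+\dil H\preceq\cX+KK^\sT\prec zI$.
\end{proof}

\section{Tensor completion via contraction}

\begin{proof}[Proof of Theorem~\ref{t:ms}]
Here $p=1$, $D=d$ and $\sigma=\zeta$. Given $\bT$, the third batch is independent of $Q$. Hence
\begin{equation}\label{e:bv}
\E\|\hbT-\bT\|_{\rm F}^2=\E\sum_\ell\|(I-Q)T_\ell\|^2+\E\sum_{i,j}Q_{ij,ij}\sum_\ell v_{\ell ij},
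\end{equation}
where slices are read as vectors. By Lemma~\ref{l:W}, $W=G+X+o(1)$, and $\rank G\le r=o(d^2)$.

If $\lambda<2\zeta$, then $\rank Q\ge cd^2$ by Corollary~\ref{c:edge}(a). By \eqref{e:fiber}, the second term of \eqref{e:bv} is at least a constant times $d^{3/2}$. Since $r=o(d^{3/2})$, we get $\mse\to\infty$.

Now let $\lambda>2\zeta$. Then $\rank Q\le r$ by (B4), so the second term is $\lesssim rd^{-1/2}$. It remains to evaluate the first term.

\emph{The signal.} Let $\widetilde U$ have columns $a_s\otimes a_s$. Its rows $(i,j)$ with $i\ne j$ are those of $U$. Its other rows form the matrix $(a_{si}^2)_{i,s}$. This last matrix differs from the constant matrix with entries $1/d$ by a matrix of squared norm $\lesssim r/d^2+1/d$, by Proposition~\ref{p:bern}. By Lemma~\ref{l:comp}(d) and interlacing, $G$ has $r$ nonzero eigenvalues, all equal to $1+o(1)$ except possibly the largest. The largest lies between $1-o(1)$ and a bound $\lesssim\Lambda$. Its unit eigenvector $\omega$ satisfies
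\begin{equation}\label{e:omega}
\sum_\ell\<T_\ell,\omega\>^2\le\Big\|\sum_sa_sa_s^\sT\Big\|\,\|\widetilde U\|^2\lesssim\Lambda^2,
\end{equation}
and $\Lambda^2/r$ is small. The projection $P$ onto the range of $G$ is thin, because $P\preceq2G$ and $\|\tr_0G\|\lesssim\Lambda$. Every slice lies in this range.

\emph{The spectral measure.} Let $K$ be an isometry onto the range of $\diag(P,P)$, and write $\dil G=KSK^\sT$. Fix $z$ with $\operatorname{Im}z>0$, and abbreviate $g=g_\zeta(z)$. The resolvent identity and Theorem~\ref{t:iso} give
\[K^\sT(z-\cX-\dil G)^{-1}K=\big([K^\sT(z-\cX)^{-1}K]^{-1}-S\big)^{-1}=(1/g-S)^{-1}+o(1).\]
The last step needs no bound on $S$, since $S$ is symmetric and $\operatorname{Im}(1/g)>0$.

Let $y$ be a unit vector in the range of $P$ orthogonal to $\omega$, and put $\bar y=(y,0)$. The spectral measure of $\dil G$ at $\bar y$ tends to equal point masses at $\pm1$. Thus, uniformly in $y$,
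\[\<\bar y,(z-\dil W)^{-1}\bar y\>=\frac g{1-g^2}+o(1).\]
The spectral measure of $\dil W$ at $\bar y$ therefore converges weakly to the measure with Stieltjes transform $g/(1-g^2)$. Outside $[-2\zeta,2\zeta]$, this function is singular only where $g=\pm1$. That requires $\zeta<1$ and $z=\pm(1+\zeta^2)$. At these points $dz/dg=\zeta^2-1$, so each carries mass $(1-\zeta^2)/2$.

Finally, $\|Qy\|^2$ is the mass that the spectral measure gives to $\{x:|x|\ge\lmstar\}$. It tends to $1-\zeta^2$ if $2\zeta<\lambda<\beta_\zeta(1)$, and to zero if $\lambda>\beta_\zeta(1)$. By \eqref{e:omega}, the first term of \eqref{e:bv} is $(\zeta^2+o(1))r$ in the first case and $(1+o(1))r$ in the second.
\end{proof}

\section{Tensor completion via star matrices}

We first analyze steps 2 and 3 of Algorithm~\ref{alg:star} on the full index set $[d]$. Here $p\ge2$ and $\sigma=\zeta\sqrt p=2\sqrt p/\kappa$.

\subsection{Spectrum of the signal}
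Let $P$ now denote the projection onto the range of $U$. Put
\[P_h=P^{(0h)},\qquad H=\Pi\Big(\sum_{h=1}^pP_h\Big)\Pi,\qquad\phi_s=(x_s)^{\otimes(p+1)}.\]
In $\Pi\str(G)\Pi$, each $x_s\otimes x_s$ may be replaced by $u_s$. Lemmas~\ref{l:comp} and~\ref{l:W} therefore give
\begin{equation}\label{e:M}
M=H+\Pi\str(X)\Pi+o(1).
\end{equation}

\begin{lem}\label{l:signal}
The matrices $H^{1/2}$ and $I-\Pi$ are thin, and $\|H\|\le p$. For every $s$ we have $\Pi\phi_s=\phi_s+o(1)$ and $H\phi_s=p\phi_s+o(1)$. The $(r+1)$-th largest eigenvalue of $H$ is at most $p-1+o(1)$.
\end{lem}

\begin{proof}
We have $P\preceq2UU^\sT$. The $i$-th diagonal block of $UU^\sT$ is a compression of $\sum_s(x_{si})^2x_sx_s^\sT$, so it has norm $\lesssim\Lambda/D$. As $\Pi$ is diagonal, it follows that $\|\tr_0H\|\lesssim\Lambda$. Also $\|\tr_0(I-\Pi)\|=O(D/d)$. This proves the thinness claims, and the bound $\|H\|\le p$ is clear. By Lemma~\ref{l:comp}(a), the vector $\phi_s$ is within $o(1)$ of the range of $\Pi$ and of the range of each $P_h$. This gives the claims about $\phi_s$.

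For the last claim, we first show that $P_1\cdots P_p$ is within $o(1)$ of a matrix of rank $r$. Let $C_h$ be $U$, mapping into the hub and spoke $h$, tensored with the identity on the other spokes. Then $P_h=C_hC_h^\sT+o(1)$. For $h\ne h'$, the matrix $C_h^\sT C_{h'}$ has blocks indexed by $s,t\le r$. We claim that its off-diagonal part is small.

The indicator that $i,j\in\cI$ are disjoint is $\prod_{e,e'\le m}(1-\mathbf 1\{i_e=j_{e'}\})$. Moreover $\mathbf 1\{\ell=\ell'\}=\E\varepsilon_\ell\varepsilon_{\ell'}$ for independent random signs. Hence
\[u_s=\int(Fx_s)\otimes(F'x_s)\,\nu(dF,dF'),\]
where $\nu$ is a deterministic signed measure on pairs of diagonal sign matrices, of total variation at most $2^{m^2}$. Omit the identity on the spokes other than $h,h'$. The off-diagonal part of $C_h^\sT C_{h'}$ is then an integral against $\nu\otimes\nu$ of bilinear forms
\[(y,z)\mapsto\sum_{s\ne t}\<F_1x_s,F_2x_t\>\,\<F'_1x_s,z_t\>\,\<y_s,F'_2x_t\>,\qquad y_s,z_t\in\R^D.\]
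By the Cauchy--Schwarz inequality and Lemma~\ref{l:comp}, each form has norm at most
\[\max_{s\ne t}|\<F_1x_s,F_2x_t\>|\cdot\Big\|\sum_sx_sx_s^\sT\Big\|\lesssim\Lambda/D^{1/2}.\]
This is small, and the bound passes to the integral as explained in Appendix~\ref{x:std}.

Up to a small error, the diagonal block $s$ of $C_h^\sT C_{h'}$ contracts spoke $h$ with $x_s$ and inserts $x_s$ in spoke $h'$. In the product $(C_1^\sT C_2)\cdots(C_{p-1}^\sT C_p)$ every input spoke is contracted in this way. That product is therefore within $o(1)$ of a block diagonal matrix with $r$ blocks of rank one. Hence $P_1\cdots P_p$ is within $o(1)$ of a matrix of rank $r$.

For any vectors $\psi,\psi'$, the decomposition $\psi-P_1\psi'=(I-P_1)\psi+P_1(\psi-\psi')$ is orthogonal. By induction, every unit vector $\psi$ satisfies
\[\|\psi-P_1\cdots P_p\psi\|^2\le\sum_h\|(I-P_h)\psi\|^2=p-\sum_h\<\psi,P_h\psi\>.\]
On a subspace of codimension at most $r$, the left side is $1-o(1)$. The min--max principle bounds the $(r+1)$-th eigenvalue of $\sum_hP_h$ by $p-1+o(1)$. The same bound holds for its compression $H$.
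\end{proof}

\subsection{The partial trace}

\begin{ppn}\label{p:capture}
Suppose that $\beta_\sigma(p-1)<\lambda<\beta_\sigma(p)$. Then $\rank Q'\le r\log d$, and
\[\max_{s\le r}\|(I-Q')(x_s\otimes x_s)\|=o(1).\]
\end{ppn}

\begin{proof}
Let $H'$ be $H$ with its top $r$ eigenvalues set to zero. Then $0\preceq H'\preceq H$, so $(H')^{1/2}$ is thin. By \eqref{e:M}, $M$ is within $o(1)$ of the sum of $\Pi(H'+\str(X))\Pi$ and a matrix of rank at most $r$. Lemma~\ref{l:signal} and Corollary~\ref{c:edge}(b) bound the norm of the first summand by $\beta_\sigma(p-1)+o(1)$. Hence $\tr\rho=\rank Q\le r$, and so $\rank Q'\le r\log d$.

The hypothesis forces $p>\sigma$. Put $z=\beta_\sigma(p)>2\sigma$, so that $g_\sigma(z)=1/p$. Define
\[\bar\phi_s=(\phi_s,\phi_s),\qquad\bar\psi_s=(\psi_s,\psi'_s)=p\,(z-\cX)^{-1}\bar\phi_s.\]
By (B4), $\|\bar\psi_s\|\le C$ for a constant $C$. For each thin $K$ depending only on the components, Theorem~\ref{t:iso} gives
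\begin{equation}\label{e:test}
K^\sT\bar\psi_s=K^\sT\bar\phi_s+o(1).
\end{equation}

We use \eqref{e:test} three times. With $K=\dil H$, it gives
\[(z-\cX-\dil H)\bar\psi_s=p\bar\phi_s-(\dil H)\bar\phi_s+o(1)=o(1).\]
With $K=\diag(I-\Pi,I-\Pi)$, it shows that $\Pi$ fixes $\psi_s$ and $\psi'_s$ up to $o(1)$. By \eqref{e:M} we obtain $(\dil M)\bar\psi_s=z\bar\psi_s+o(1)$, and hence $MM^\sT\psi_s=z^2\psi_s+o(1)$. Since $\lambda<z$,
\begin{equation}\label{e:inQ}
Q\psi_s=\psi_s+o(1).
\end{equation}
Finally let $\hat x_s=x_s/\|x_s\|$, and take $K=\hat x_s\otimes I$ in the first copy of the hub. This gives
\begin{equation}\label{e:hub}
(\hat x_s^\sT\otimes I)\psi_s=(x_s)^{\otimes p}+o(1).
\end{equation}

Let $y_s\in\R^D\otimes\R^D$ be the contraction of $Q\psi_s$ with $\hat x_s$ in the hub and in spokes $3,\ldots,p$. By \eqref{e:inQ} and \eqref{e:hub}, $y_s=x_s\otimes x_s+o(1)$. Now $Q\succeq C^{-2}(Q\psi_s)(Q\psi_s)^\sT$. The partial trace of a positive semidefinite matrix dominates its compression by any unit vector of the traced factors. Therefore
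\[\rho\succeq C^{-2}y_sy_s^\sT.\]
Compressing both sides by $I-Q'$ gives $\|(I-Q')y_s\|^2\le C^2/\log d$, which completes the proof.
\end{proof}

\subsection{Denoising}

\begin{proof}[Proof of Theorem~\ref{t:star}]
Fix a block $L$. After multiplication by a factor tending to one, the subtensor on $([d]\setminus L)^k$ satisfies Assumption~\ref{a:model} with the same $\kappa$ and with $\epsilon/2$ in place of $\epsilon$. The preceding results therefore apply to it. Below, $\cI$, $x_s$ and the slices refer to the index set $[d]\setminus L$.

The entries that are never estimated form a fraction $O(1/\log d)$ of $[d]^k$. Each has second moment $O(r/d^k)$, so together they contribute $o(r)$ to the squared error.

For $\ell\in L$, the coefficients $(a_{s\ell})_{s\le r}$ and the sampling of slice $\ell$ are independent of $Q'$ and of the vectors $x_s$. Conditionally on the latter, the expected squared error on this slice is exactly
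\begin{equation}\label{e:slice}
\frac1d\sum_s\|(I-Q')(x_s\otimes x_s)\|^2+\frac{1-\delta}{\delta d}\sum_{i,j}Q'_{ij,ij}\sum_s(x_{si}x_{sj})^2.
\end{equation}

Suppose that $\beta_\sigma(p-1)<\lambda<\beta_\sigma(p)$. By Proposition~\ref{p:capture}, the first term of \eqref{e:slice} is $o(r/d)$, and the second is $\lesssim rd^{-k/2}$. Summing over the $d$ slices gives $\mse\to0$.

Suppose that $\lambda>\beta_\sigma(p)$. Corollary~\ref{c:edge}(b), applied to $H$, gives $Q=0$. Then $Q'=0$, and $\mse\to1$.

Suppose that $\lambda<2\sigma$. Both $H$ and $I-\Pi$ have rank $o(D^{p+1})$. By \eqref{e:M} and Corollary~\ref{c:edge}(a), we have $\tr\rho=\rank Q\ge cD^{p+1}$. Since $\rho\preceq D^{p-1}I$, it follows that $\rank Q'\ge cD^2/2$. All but $O(D^2/d)$ pairs $(i,j)$ are disjoint. By \eqref{e:fiber}, the second term of \eqref{e:slice} is then at least a constant times $r/(\delta d)$. As $\delta\to0$, we conclude that $\mse\to\infty$.

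Finally, $\beta_\sigma(p-1)<\beta_\sigma(p)$ holds exactly when $p>\sigma$, that is, when $\kappa>2/\sqrt p$. Otherwise $\beta_\sigma(p)=2\sigma$.
\end{proof}

\end{document}
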